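# On the number of equations an optimizing Bayesian learns at a single action

Claude

*Autonomous unpublished manuscript*

## One more unknown, infinitely many equations

An agent who maximizes discounted payoffs chooses the argument of an analytic regression function, under a normal prior and normal noise. Payoffs also depend on an exogenous variable whose mean is unknown. We show that optimal actions converge, and we count the equations learned at an interior limit. If the precision of the agent's estimate of the exogenous mean grows like $t^\nu$, $0<\nu\le1$, the count lies between $1/\lambda$ and $1/\lambda+1$, where $\lambda=\min\{\nu,1-\nu\}$. For i.i.d. observations $\nu=1$, and the count is infinite. The agent then learns the entire regression function, even if it has infinitely many unknown coefficients, and converges to the global optimum. This holds for every discount factor below one, including zero.

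## 1. Introduction

An agent chooses an action $x_t$ at each date and then sees $y_t=F(x_t)+\varepsilon_t$. The function $F$ is linear in $d$ unknown coefficients. It may be a polynomial demand curve or, with $d=\infty$, a draw from a Gaussian process. The agent is a Bayesian who maximizes discounted expected payoffs. How much of $F$ will the agent learn?

Nyarko (1991) answers by counting. Each limit point of the regressors supplies one equation, and learning is complete once there are as many independent equations as unknowns. When the actions converge to some $x^*$, this gives only the value $F(x^*)$. Nyarko therefore asks whether an exogenous variable, which brings an unknown of its own, helps or hurts. He finds that it can help if it is seen before the action is chosen, because the actions then keep moving. If it is seen afterwards (his model A), the actions converge, and he sees little prospect of complete learning.

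We study the second timing, with the additional unknown taken to be the mean of the exogenous variable. The actions do converge. Nevertheless, unless they converge to a corner, **the agent learns every derivative of $F$ at the limit, and hence all of $F$.** The number of unknowns is irrelevant, and so is the discount factor. The payoff may have many local maxima, and the agent finds the global one.

This is the extreme case of a general count. Let the agent's precision about the exogenous mean grow like $t^\nu$, and put $\lambda=\min\{\nu,1-\nu\}$. We show that the actions converge with exponent exactly $\lambda/2$. The agent learns the derivatives of order below $1/\lambda$, and learns no equation that is not implied by the derivatives of order at most $1/\lambda$. There are three equations at $\nu=0.6$, seven at $\nu=0.85$, thirty-four at $\nu=0.97$, and infinitely many at the ordinary rate $\nu=1$. Over this range, the faster the exogenous news dies out, the more the agent learns about $F$.

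Here is the intuition. Near a long-used action there is a point at which a new observation says nothing about the marginal payoff. The volatility of the action is proportional to its distance from this point, so the action tends to be captured there. News about the exogenous mean keeps displacing it, and occasionally it escapes. If the date-$t$ news has size $\rho_t$, the chance of an escape accumulates like $\sum\rho_t$. With i.i.d. data $\rho_t$ is of order $1/t$, so an escape always comes, but only after a very long wait. The agent thus visits a succession of slightly wrong actions, and measures $F$ at each with an error that is tiny relative to the distances between them. Differences of these measurements reveal derivatives of every order.

Section 2 states the results and section 3 gives examples. Section 4 lays out the steps of the argument, and section 5 concludes. The longer proofs are in the appendix.

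### Relationship to existing literature

Incomplete learning under discounting goes back to Rothschild (1974), McLennan (1984), Easley and Kiefer (1988) and Kiefer and Nyarko (1989). The sharpest results for the regression model are those of Kaji, Kandori and Yamamoto (2026a, b). They take $y=\alpha+\beta x+\varepsilon$ with a normal prior and no outside data. For every discount factor below one, every optimal policy almost surely ends with the wrong slope, at almost every parameter whose full-information problem is regular (2026b, theorem 6). They identify the multiplicative capture described above in that two-parameter model, and they note that outside data might change the conclusion. We find that the same capture, once it is made temporary, causes complete learning in models of any dimension.

Aghion, Bolton, Harris and Jullien (1991) show that an agent attains the true maximum of an analytic payoff function when payoffs are observed *without noise*, so that arbitrarily small experiments are informative. Theorem 2.3 below obtains this conclusion with noise of any variance.

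Other positive results without deliberate experimentation are of two kinds. Some use covariates whose variation persists: see Nyarko (1991, proposition 4.4), Qiang and Bayati (2016), and Bastani, Bayati and Khosravi (2021). Others recover one further parameter from vanishing fluctuations in a tracking problem: see Lai and Robbins (1981) and Liu (2026). We know of no earlier result in which convergent optimal actions reveal arbitrarily many parameters through noise, or in which the number revealed is determined by the speed of outside information. Tools taken from elsewhere are credited where they are used.

## 2. Equations and unknowns at one limit point

### 2.1. Model

The action space $X$ is a compact interval. At date $t=1,2,\dots$ the agent chooses $x_t\in X$ and then observes

$$
y_t=F(x_t)+\varepsilon_t,\qquad z_t=\mu+\sigma_z t^{(1-\nu)/2}\tilde\varepsilon_t,
\qquad F=F_0+\sum_{i=1}^d\theta_if_i. \tag{1}
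$$

Here $2\le d\le\infty$, $\sigma_z>0$ and $0<\nu\le1$. The variables $\theta_i,\varepsilon_t,\tilde\varepsilon_t$ are independent standard normals. The mean $\mu$ is independent of them and is normal with positive variance. Other normal priors and noise variances reduce to this form by a change of basis and scale. The leading case is $\nu=1$, in which the $z_t$ are i.i.d. given $\mu$.

Let $\mathcal F_t$ be the information available when $x_t$ is chosen, and write $E_t$ and $\mathrm{Var}_t$ for conditioning on it. Let $\rho_t$ be the standard deviation of the revision $E_{t+1}\mu-E_t\mu$. This is a decreasing deterministic sequence, and

$$
\mathrm{Var}_t\,\mu\asymp t^{-\nu},\qquad \rho_t\asymp t^{-(1+\nu)/2}, \tag{2}
$$

where $\asymp$ means that the ratio is bounded away from zero and infinity.

The date-$t$ payoff is $a(x_t)y_t+x_tz_t-c(x_t)$, with $a$ and $c$ known. The true and the perceived reward functions are

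$$
R(x)=a(x)F(x)+\mu x-c(x),\qquad r_t(x)=E_tR(x). \tag{3}
$$

A policy chooses each action as a Borel function of the history. For $0<\delta<1$ it is optimal if it maximizes $E\sum_t\delta^{t-1}R(x_t)$. For $\delta=0$ it is optimal if $x_t$ maximizes $r_t$ at every date. We fix $\delta\in[0,1)$ and any optimal policy, which need not be unique or continuous. Probability statements refer to the joint law of the parameters and the data.

Write $f=(f_i)$, with values in $\mathcal H=\mathbb R^d$ (or $\ell^2$ if $d=\infty$). Without loss of generality $f(X)$ spans a dense subspace of $\mathcal H$. We maintain two assumptions.

**Assumption 1.** The map $f$ is real analytic on a neighborhood of $X$. The functions $F_0$ and $a$ are smooth on $X$, and $a>0$. The function $c$ is continuous on $X$ and smooth on its interior.

**Assumption 2.** If $x^1,\dots,x^n$ are distinct and $j_1+\dots+j_n\le d$, then the vectors $f^{(j)}(x^i)$, $0\le j<j_i$, are linearly independent.

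Assumption 2 says that equations remain independent until they exhaust the unknowns. It is the extended Chebyshev property of Karlin and Studden (1966). It holds for polynomials of any fixed degree with a nondegenerate prior, and for the squared exponential covariance function. We make no concavity assumption.

### 2.2. The count

For $h\in\mathcal H$ write $h(x)=\langle h,f(x)\rangle$. The posterior covariance of $\theta$ is $\Sigma_t=\Lambda_t^{-1}$, where $\Lambda_t=\mathrm{Id}+\sum_{n<t}f(x_n)\otimes f(x_n)$. Thus

$$
\langle u,\Sigma_tu\rangle=\sup_{h\ne0}\frac{\langle u,h\rangle^2}{\|h\|^2+\sum_{n<t}h(x_n)^2}. \tag{4}
$$

The operators $\Sigma_t$ decrease strongly to a limit $\Sigma_\infty$. By martingale convergence, the limiting posterior is normal with this covariance. We say that the agent *learns the equation* $u$ if $\Sigma_\infty u=0$, so that the true value of $\sum_i u_i\theta_i$ is known in the limit. Learning is *complete* if $\Sigma_\infty=0$. By (2), $\mu$ is always learned.

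The next lemma is a form of a classical fact about normal posteriors; see Sternby (1977).

**Lemma 2.1.** *Let $U=\{h:\sum_th(x_t)^2<\infty\}$. The agent learns the equation $u$ if and only if $u\perp U$.*

Suppose that $x_t\to x^*$, and define

$$
N=\min\Big\{j\ge1:\sum_t(x_t-x^*)^{2j}<\infty\Big\}, \tag{5}
$$

with $N=\infty$ if there is no such integer. By analyticity, $U$ consists of those $h$ for which $h(\cdot)$ vanishes at $x^*$ to order at least $N$. The agent therefore learns $F^{(j)}(x^*)$ for $0\le j<N$, and no equation independent of these. Learning is complete exactly when $N\ge d$. We call $N$ the *number of equations*.

**Theorem 2.2.** *Let $\lambda=\min\{\nu,1-\nu\}$. With probability one the optimal actions converge to a limit $x^*$. On almost every path for which $x^*$ is interior:*

*(i) $R'(x^*)=0$ and $R''(x^*)<0$;*

*(ii) $\displaystyle\limsup_{t\to\infty}\frac{\log|x_t-x^*|}{\log t}=-\frac\lambda2$;*

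*(iii) $1/\lambda\le N\le1/\lambda+1$, where $1/0=\infty$.*

We call such paths *interior*. Almost every path is interior if $c'$ tends to $-\infty$ at the left end of $X$ and to $+\infty$ at the right end, because $x^*$ maximizes the limiting perceived reward (Lemma 4.2).

**Theorem 2.3.** *Let $\nu=1$ and $2\le d\le\infty$. On almost every interior path the limiting posterior is concentrated on the true $(F,\mu)$, and $x^*$ is the global maximizer of $R$. The cumulative loss $L_T=\sum_{t\le T}(\max R-R(x_t))$ satisfies*

$$
L_T/T\to0,\qquad \limsup_{T\to\infty}\frac{\log L_T}{\log T}=1.
$$

**Corollary 2.4.** *Let $\nu<1$ and suppose that $1/\lambda$ is not an integer. On almost every interior path, learning is complete if and only if $d\le\lceil1/\lambda\rceil$. If $d$ is larger, then conditional on the whole history there is positive probability that $x^*$ is not a global maximizer.*

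## 3. Examples

**Example 1 (the monopolist).** A monopolist with zero costs sets a price $x_t\in X\subset(0,\infty)$ and sells $F(x_t)+z_t+\varepsilon_t$. The market index $z_t$ is i.i.d. and is published after the price is set. Subtracting $z_t$ from sales gives (1), and profit has the form (3) with $a(x)=x$. This is Nyarko's model A with the mean of the index, rather than its coefficient, unknown. The same formulas describe a quantity setter with inverse demand $F$ and random unit cost $-z_t$.

By Theorem 2.3, the monopolist learns a polynomial demand curve of any degree unless the price converges to an endpoint. If $\max r_1$ exceeds the prior expected profit at both endpoints by at least $\Gamma>0$, Markov's inequality bounds the probability of that exception by $2E\|R-r_1\|_\infty/\Gamma$.

**Example 2 (infinitely many unknowns).** Let $X=[-1,1]$, $a=1$, $c(x)=-\sqrt{1-x^2}$ and $\nu=1$. Let $F$ be a Gaussian process with covariance $\exp(-(x-x')^2/2\ell^2)$, for any $\ell>0$. An agent who simply maximizes the current posterior mean reward learns the whole function and converges to its global optimum, with probability one. The prior variance of $\mu$ may be arbitrarily small.

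**Counter-examples.** Keep $X$, $a$ and $c$ from example 2. First let $F(x)=\theta_1+\theta_2x$, and suppose that $\mu$ is known to be zero. A myopic agent chooses $x_t=0$ forever and learns nothing about $\theta_2$. So the additional unknown cannot be dropped.

Next let $\mu$ be unknown, with $\nu=0.6$. The news about $\mu$ is now eventually much larger than in example 2, and yet $N=3$. A quadratic $F$ is learned with probability one, and a cubic $F$ with probability zero.

## 4. The optimal action process

### 4.1. Convergence

We use optimality only through the next lemma. Part (a) is essentially due to Rosenberg, Solan and Vieille (2010). Part (b) is a first-order condition that needs no differentiability of the value function or of the policy.

**Lemma 4.1.** *With probability one:*

*(a) $\sum_t(\max r_t-r_t(x_t))<\infty$;*

*(b) whenever $x_t$ is interior,*

$$
r_t'(x_t)=-E_t\Big[\varepsilon_t\big(F'(x_t)-E_tF'(x_t)\big)\sum_{n\ge1}\delta^n\big(R(x_{t+n})-R(x_t)\big)\Big]. \tag{6}
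$$

Since rewards need not be concave, we must exclude an agent who alternates forever between several actions.

**Lemma 4.2.** *With probability one, $x_t$ converges to a maximizer $x^*$ of $r_\infty=\lim r_t$.*

### 4.2. The first three equations

**Proposition 4.3.** *On almost every interior path the agent learns $F(x^*)$, $F'(x^*)$ and $F''(x^*)$. Moreover $R'(x^*)=0$ and $r_\infty''(x^*)=R''(x^*)<0$.*

This places the agent at a true local maximum. Whether anything more is learned depends on how slowly the maximum is approached.

### 4.3. The remaining equations

Let $A_t(x)=\mathrm{Var}_tR'(x)$ be the uncertainty about the marginal reward. Put $A_t^*=A_t(x^*)$, which is decreasing in $t$, and define

$$
\gamma^*=\liminf_{t\to\infty}\frac{-\log A_t^*}{2\log t}. \tag{7}
$$

We write $u_t\preceq u_t'$ if, for every $\epsilon>0$, $u_t\le t^\epsilon u_t'$ for all large $t$. Let $\hat x_t$ be the average of the actions $x_n$, $t/2\le n<t$. The next three statements hold on almost every interior path.

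**Lemma 4.4.** *We have $0\le\gamma^*\le\min\{\nu/2,1/4\}$ and $|x_t-x^*|\preceq t^{-\gamma^*}$. If $|\hat x_t-x^*|\preceq t^{-\gamma}$, then $\gamma\le\gamma^*$.*

**Proposition 4.5.** $\gamma^*\le\lambda/2$.

**Proposition 4.6.** $\gamma^*\ge\lambda/2$.

Proposition 4.5 is the central step. If uncertainty vanished faster than it allows, the actions would be captured so firmly that the remaining observations could resolve only a small part of that uncertainty. But all of it is resolved, by Proposition 4.3.

*Proof of Theorem 2.2.* Convergence and (i) are Lemma 4.2 and Proposition 4.3. The last two propositions give $\gamma^*=\lambda/2$, and Lemma 4.4 then gives (ii).

If $j\lambda>1$, the series in (5) converges by (ii). Conversely, if it converges, Jensen's inequality gives $|\hat x_t-x^*|=O(t^{-1/2j})$. Lemma 4.4 then gives $j\lambda\ge1$. This proves (iii). ∎

*Proof of Theorem 2.3.* Here $N=\infty$, so $U=\{0\}$ and learning is complete. Hence $r_\infty=R$, the limit $x^*$ maximizes $R$, and $L_T/T\to0$. If $L_T\le T^{1-2\gamma}$ eventually for some $\gamma>0$, then $R''(x^*)<0$ gives $|\hat x_t-x^*|=O(t^{-\gamma})$. By Lemma 4.4 this contradicts $\gamma^*=0$. ∎

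*Proof of Corollary 2.4.* Theorem 2.2 gives $N=\lceil1/\lambda\rceil$. If $d>N$ and $x\ne x^*$, Assumption 2 shows that $F(x)$ is not learned. Under the limiting posterior, $R(x)$ is then a nondegenerate normal variable, while $R(x^*)$ is known. ∎

## 5. Conclusion

A convergent action process can supply any number of equations from three upwards, and the number is set by the speed at which an exogenous mean is learned. At the ordinary statistical speed it is infinite. A discounting agent who avoids corners then learns an analytic environment completely, although more slowly than any power of time.

The proofs use a scalar action, normal distributions, and payoffs that are linear in the observed outcomes. They do not cover an additional unknown that is only the coefficient on a regressor of known distribution. When $1/\lambda$ is an integer greater than two, we have determined $N$ only to within one.

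## Appendix

### Preliminaries

Put $G=aF$ and $k_t(x,x')=\mathrm{Cov}_t(G(x),G(x'))$. Write $k_t^{ij}$ for the derivative of order $i$ in $x$ and order $j$ in $x'$, and $\mathrm{sd}_t$ for posterior standard deviation. Define

$$
D_t=a(x_t)^2+k_t(x_t,x_t),\qquad \kappa_t=D_t^{-1/2}k_t(\cdot,x_t),\qquad V_t(x)=k_t^{10}(x,x).
$$

Bayes' rule reads

$$
r_{t+1}(x)=r_t(x)+\kappa_t(x)\eta_t+\rho_tx\tilde\eta_t,\qquad k_{t+1}=k_t-\kappa_t\otimes\kappa_t, \tag{8}
$$

where $\eta_t,\tilde\eta_t$ are independent standard normals given $\mathcal F_t$. In particular $k_{t+1}$ is $\mathcal F_t$-measurable, and

$$
V_{t+1}=V_t-\kappa_t'\kappa_t,\qquad k_{t+1}(\cdot,x_t)=a(x_t)^2D_t^{-1/2}\kappa_t. \tag{9}
$$

Since $\Sigma_t\le\mathrm{Id}$, each $k_t^{ij}$ is bounded uniformly in $t$, $D_t\asymp1$, and the functions $A_t^{1/2}$ are uniformly Lipschitz. The kernels $k_t$ converge in every $C^n$ norm. So, almost surely, do the functions $r_t+c$, which form an $L^2$-bounded martingale in every Sobolev space.

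By (8), $\sum_t\kappa_t^{(j)}(x)^2\le k_1^{jj}(x,x)$. Integrating for $j\le4$ and using the Sobolev inequality gives

$$
\sum_t\chi_t^2\le C,\qquad\text{where }\chi_t=\|\kappa_t\|_{C^3}+\rho_t. \tag{10}
$$

Let $I$ be a compact interval with rational endpoints in the interior of $X$, and let $K$ be an integer. Call date $t$ *tame* if $x_t\in I$ and $\|r_t+c\|_{C^3(X)}\le K$. On almost every interior path, all large dates are tame for some pair $(I,K)$. There are countably many pairs, so we may work with one at a time.

The symbols $C$ and $c_0$ denote positive constants that depend on the model, $\delta$, $I$ and $K$. In assertions about the eventual behavior of a single path, they may also depend on the path.

**Lemma A.1.** *Put $Q_t=|R'(\hat x_t)|/A_t(\hat x_t)^{1/2}$, with $Q_t=\infty$ if $\hat x_t$ is an endpoint. With probability one:*

*(a) $Q_t$ does not tend to zero, and $Q_{2^n}\ge n^{-2}$ for all large $n$;*

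*(b) $|(R-r_t)'(x)|^2\le CA_t(x)\log t$ for all $x$ and all large $t$.*

*Proof.* Given $\mathcal F_t$, the variable $R'(\hat x_t)$ is normal with variance $A_t(\hat x_t)$. Hence $P(Q_t\le\epsilon)\le\epsilon$, and (a) follows from the Fatou and Borel–Cantelli lemmas.

The normal tail bound and Borel–Cantelli give (b) on a grid of mesh $1/t$. It extends to all $x$ because $\|R-r_t\|_{C^2}$ is bounded along the path, $A_t^{1/2}$ is Lipschitz, and $A_t\ge c_0/t$. ∎

### Proof of Lemma 2.1

If $\langle u,h\rangle\ne0$ for some $h\in U$, then (4) is bounded away from zero.

Conversely, let $h_t=\Sigma_tu$ and $h=\Sigma_\infty u$. For $T\le t$,

$$
\sum_{n<T}h_t(x_n)^2\le\langle h_t,\Lambda_th_t\rangle\le\|u\|^2.
$$

Letting $t$ and then $T$ tend to infinity shows that $h\in U$. If $u\perp U$, it follows that $\langle u,\Sigma_\infty u\rangle=0$. Q.E.D.

### Proof of Lemma 4.1

Both parts are immediate if $\delta=0$, so let $\delta>0$.

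(a) Put $\bar r_t=\max r_t$. From date $t$ on, the agent could repeat a maximizer of $r_t$ forever. Optimality therefore gives

$$
\bar r_t-r_t(x_t)\le\sum_{n\ge1}\delta^n(E_t\bar r_{t+n}-\bar r_t).
$$

The sequence $E\bar r_t$ is nondecreasing and bounded by $E\max R$. So the expected sum over $t$ of the right side is at most $(E\max R-\bar r_1)\sum_nn\delta^n<\infty$.

(b) Consider the following deviation. The agent chooses $x'=x_t+\epsilon$, observes $y'$, and computes $y=y'-E_tF(x')+E_tF(x_t)$. The agent then follows the original policy as though $(x_t,y,z_t)$ had occurred.

Put $\tilde F=F-E_tF$ and $\zeta=\tilde F(x')-\tilde F(x_t)$. The deviation affects later actions only by replacing $\varepsilon_t$ with $\varepsilon_t+\zeta$. With $\Pi=\sum_{n\ge1}\delta^nR(x_{t+n})$, its gain is therefore

$$
r_t(x')-r_t(x_t)+E_t\big[(\exp(\zeta\varepsilon_t-\zeta^2/2)-1)\Pi\big].
$$

We have $|\Pi|\le\|R\|_\infty/(1-\delta)$. Also, for every real $\zeta$,

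$$
E|\exp(\zeta\varepsilon_t-\zeta^2/2)-1-\zeta\varepsilon_t|\le C\zeta^2.
$$

Hence the gain equals $\epsilon\{r_t'(x_t)+E_t[\varepsilon_t\tilde F'(x_t)\Pi]\}+O(\epsilon^2)$. Almost surely it is nonpositive for all feasible rational $\epsilon$, so the term in braces is zero. Finally, $E_t[\varepsilon_t\tilde F'(x_t)R(x_t)]=0$, which gives (6). Q.E.D.

We record the form in which (6) is used. Let $\psi_t=\mathrm{sd}_tF'(x_t)$. At a tame date, $|R(x)-R(x_t)|\le(C+\|R-r_t\|_{C^1})|x-x_t|$ for all $x\in X$. Given $\mathcal F_t$, the process $R-r_t$ is centered Gaussian with covariance dominated by the prior covariance. Its $C^1$ norm therefore has uniformly sub-Gaussian tails. Thus, at tame dates,

$$
|r_t'(x_t)|\le\psi_t\sum_{n\ge1}\delta^nE_t\big[Z_t|x_{t+n}-x_t|\big], \tag{11}
$$

where $Z_t$ is one plus a product of three conditionally sub-Gaussian variables. It satisfies $P_t(Z_t>y)\le C\exp(-c_0y^{2/3})$. Truncating $Z_t$ shows that, for $t\ge2$ and any random variable $0\le\xi\le C$,

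$$
E_t[Z_t\xi]\le C(\log t)^{3/2}E_t\xi+Ct^{-2}. \tag{12}
$$

### Proof of Lemma 4.2

Given $F$, the variable $\mu$ has a density. By Sard's theorem, almost surely every interior critical point of $R$ is nondegenerate. Also, $\max R$ is convex in $\mu$, and every maximizer of $R$ is a subgradient. So almost surely the maximizer is unique.

By Lemma 4.1(a), every limit point of the actions maximizes $r_\infty$. If $U=\{0\}$, then $r_\infty=R$ and we are done. Otherwise take a nonzero $q\in U$. The limit points are zeros of the analytic function $q(\cdot)$, so they are finite in number. At each of them $r_\infty=R$, by Lemma 2.1.

Suppose that $x^1\ne x^2$ are limit points, so that $R(x^1)=R(x^2)$. We show that this equality would amount to a superefficient estimate, which can occur only on a null set. The idea goes back to Le Cam (1953). For $i=1,2$ we define a set $J_i$, a counter $n_i(t)$ and a quantity $T_t^i$, according to two cases.

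*Case 1: $x^i$ is an endpoint or a critical point of $R$.* Let $J_i$ be the endpoint itself, or a small rational interval around the critical point. Let $T_t^i$ be whichever of $\max_{J_i}R$ and $\min_{J_i}R$ equals $R(x^i)$. Put $n_i(t)=t$.

*Case 2: $x^i$ is interior and $R'(x^i)\ne0$.* Since $r_\infty'(x^i)=0$, the slope $F'(x^i)$ is not learned. By Lemma 2.1, some member of $U$ has a simple zero at $x^i$. Hence $\sum_{x_t\in J_i}(x_t-x^i)^2<\infty$ for a small rational interval $J_i$ around $x^i$. Let $n_i(t)$ count the actions in $J_i$ before date $t$. Let $T_t^i$ be the value of $R$ at the average of the later half of these actions. Then $T_t^i-R(x^i)=o(n_i(t)^{-1/2})$.

With $n(t)=\min\{n_1(t),n_2(t)\}$, it follows that

$$
n(t)^{1/2}(T_t^1-T_t^2)\to0. \tag{13}
$$

By Assumption 2, $q(\cdot)$ has fewer than $d$ zeros, counted with multiplicity. The same assumption then gives $h_i\in\mathcal H$ with $a(x^i)h_i(x^i)=2$ that vanishes at every other limit point to at least the order of $q$. Thus $\langle h_i,\Lambda_th_i\rangle=O(n_i(t))$. Take the $J_i$ small enough. Then there is an integer $M$ such that, for every large $t$, one of $h=h_1$ and $h=-h_2$ satisfies

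$$
\langle h,\Lambda_th\rangle<Mn(t),\qquad \min_{J_1}ah-\max_{J_2}ah>1. \tag{14}
$$

There are countably many choices of $M$, the sets $J_i$, and the rules defining $n_i$ and $T^i$. Fix one. The event $\Omega_t$ that some $h$ satisfies (14) is in $\mathcal F_t$. On it we can select $h$ measurably from a countable dense set.

Given $\mathcal F_t$, write $F=F^\perp+\xi h(\cdot)$, where $\xi$ is normal with variance $1/\langle h,\Lambda_th\rangle$ and is independent of $(F^\perp,\mu)$. By (14), $T_t^1-T_t^2$ increases in $\xi$ at rate at least one. Therefore

$$
P\big(\Omega_t,\ n(t)^{1/2}|T_t^1-T_t^2|\le\epsilon\big)\le\epsilon M^{1/2}.
$$

By Fatou's lemma, the event that (13) holds and $\Omega_t$ occurs for all large $t$ is null. Q.E.D.

### Proof of Proposition 4.3

The level $F(x^*)$ is learned by Lemma 2.1. Hence $k_\infty(\cdot,x^*)=0$, $V_\infty(x^*)=0$ and $V_\infty'(x^*)=k_\infty^{11}(x^*,x^*)$.

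*Step 1: the dynamics when the slope is not learned.* In this case $k_\infty^{11}(x^*,x^*)>0$. So for some $I$, $K$ and $t_0\ge3$, the following $\mathcal F_t$-measurable conditions hold at every $t\ge t_0$:

- date $t$ is tame;
- for $j=t,t+1$, we have $V_j'\ge1/K$ on $I$ and $k_j^{11}\ge1/K$ on $I\times I$, and $V_j$ has a zero $\bar x_j\in I$.

Let $\tau$ be the first date from $t_0$ on at which they fail. It suffices to show that $P(\tau=\infty)=0$. We work on the event $\{\tau>t_0\}$.

Put $w_t=r_t'(\bar x_t)$ for $t\le\tau$, and $\sigma_t^2=\kappa_t'(\bar x_{t+1})^2+\rho_t^2$ for $t<\tau$. Then $c_0/t\le\sigma_t\le\chi_t$. The two identities in (9), together with $V_{t+1}(\bar x_{t+1})=0$, give

$$
|\bar x_{t+1}-\bar x_t|\le C\sigma_t\chi_t,\qquad |x_t-\bar x_{t+1}|\le C\sigma_t. \tag{15}
$$

By (8),

$$
w_{t+1}=w_t+\sigma_t\xi_t+e_t,\qquad |e_t|\le C\sigma_t\chi_t, \tag{16}
$$

where $\xi_t$ is standard normal given $\mathcal F_t$. (Set $\xi_t=\eta_t$ for $t\ge\tau$.) By (10), $\sum_{t<\tau}|e_t|\le C$ and $\sup_tE|w_{t\wedge\tau}|<\infty$.

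Put $W_t=|w_t|1_{t<\tau}$ and $\sigma_t^+=\sigma_t1_{t<\tau}+1_{t=\tau}$. For $t<\tau$, (15) gives $|x_{t+n}-x_t|\le C\sum_{j=0}^n\sigma_{t+j}^+$ and $|w_t-r_t'(x_t)|\le C\sigma_t$. So (11) yields

$$
W_t\le C\sum_{n\ge0}\delta^nE_t[Z_t\sigma_{t+n}^+]. \tag{17}
$$

*Step 2: dates at which $w_t$ is small.* Let $\ell_t=(\log t)/t$ and $\phi_t(w)=(w^2+\ell_t^2)^{1/2}$. By convexity, $E_t\phi_t(w_t+\sigma_t\xi_t)-\phi_t(w_t)$ is nonnegative and increasing in $\sigma_t$. When $|w_t|\le\ell_t$, it is at least $c_0t^{-2}/\ell_t$.

Each $\phi_t$ is 1-Lipschitz, and $0\le\phi_t-\phi_{t+1}\le\ell_t-\ell_{t+1}$. Summing expected increments along (16) therefore gives

$$
\sum_t\frac{P(t<\tau,\ |w_t|\le\ell_t)}{t\log t}<\infty. \tag{18}
$$

*Step 3: the other dates.* Fix $\epsilon\in(0,1)$ and put

$$
b_t=\sigma_t1\{t<\tau,\ \sigma_t\ge\epsilon|w_t|\}+1_{t=\tau}.
$$

If $\sigma\ge\epsilon|w|$ and $\xi$ is standard normal, then $E|w+\sigma\xi|-|w|$ is at least $\sigma$ times a positive constant depending on $\epsilon$. The summation in step 2, with $|w|$ in place of $\phi_t$, gives $\sum_tEb_t<\infty$.

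We have $\sigma_t^+\le\epsilon W_t+b_t$. With $\zeta_t=C+|\xi_t|$, (16) gives $W_{t+1}\le(1+\epsilon\zeta_t)W_t+b_t\zeta_t$. Iterating, $W_{t+n}\le W_tP_n+P_n'$, where $P_n=\prod_{j<n}(1+\epsilon\zeta_{t+j})$ and

$$
(E_tP_n^2)^{1/2}\le(1+C\epsilon)^n,\qquad E_tP_n'\le C\sum_{j<n}(1+C\epsilon)^{n-j}E_tb_{t+j}.
$$

Since $\sigma^+$ is bounded,

$$
\sigma_{t+n}^+\le\epsilon W_tP_n+\min\{C,\ P_n'+b_{t+n}\}.
$$

Substitute this in (17). Use Cauchy–Schwarz on the first term and (12) on the second. For $\epsilon$ small enough, the result is

$$
W_t\le\tfrac12W_t+C(\log t)^{3/2}\sum_{n\ge0}\delta^nE_tb_{t+n}+Ct^{-2}.
$$

Hence $\sum_t(\log t)^{-3/2}EW_t<\infty$. By Markov's inequality,

$$
\sum_t\frac{P(W_t>\ell_t)}{t\log t}\le\sum_t\frac{EW_t}{(\log t)^2}<\infty.
$$

Together with (18), this gives $\sum_tP(\tau>t)/(t\log t)<\infty$, so $P(\tau=\infty)=0$. The slope is therefore learned, and $R'(x^*)=r_\infty'(x^*)=0$.

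*Step 4: the curvature.* Choose $h$ with $h(x^*)=0$ and $h'(x^*)=1$. By (4), for $x$ near $x^*$,

$$
A_t(x)\ge\frac{c_0}{1+\sum_{n<t}(x_n-x^*)^2}. \tag{19}
$$

If $F''(x^*)$ is not learned, then $N=2$ and $\sum_t(x_t-x^*)^4<\infty$. It follows that $|\hat x_t-x^*|=o(t^{-1/4})$, and that the denominator in (19) is $o(t^{1/2})$. Thus $Q_t\to0$, which has probability zero by Lemma A.1.

So $r_\infty''(x^*)=R''(x^*)$. This number is nonpositive because $x^*$ maximizes $r_\infty$. It is nonzero because the critical points of $R$ are nondegenerate. Q.E.D.

### Proof of Lemma 4.4

Call a tame date *regular* if $r_t''\le-1/K$ on $I$ and $r_t'$ has a zero $p_t\in I$. By Proposition 4.3, we may fix $(I,K)$ and consider paths on which all large dates are regular and $p_t\to x^*$.

The following notation is used at regular dates for the rest of the appendix. It replaces the earlier meaning of $\sigma_t$.

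$$
\begin{gathered}
\Delta_t=x_t-p_t,\qquad s_t=k_t(p_t,p_t),\qquad v_t=V_t(p_t),\qquad B_t=k_t^{11}(p_t,p_t),\\
H_t^2=k_t^{22}(p_t,p_t),\qquad \omega_t=r_{t+1}'(p_t),\qquad \sigma_t^2=\kappa_t'(p_t)^2+\rho_t^2.
\end{gathered}
$$

Thus $s_t$, $B_t$ and $H_t^2$ are the posterior variances of the level, slope and curvature of $G$ at $p_t$, and $v_t$ is the covariance of level and slope. Given $\mathcal F_t$, the variable $\omega_t$ is $N(0,\sigma_t^2)$.

Proposition 4.3 gives $H_t\to0$, and Lemma 4.1(a) gives $\sum_t\Delta_t^2<\infty$. From now on we add $|\Delta_t|$ to the definition of $\chi_t$. We still have $\sum_t\chi_t^2<\infty$ almost surely.

The distance $|p_t-x^*|$ is at most a constant times $|(R-r_t)'(x)|$, both for $x=x^*$ and for $x=p_t$. By Lemma A.1(b) and the Lipschitz property of $A_t^{1/2}$,

$$
(p_t-x^*)^2\le CA_t^*\log t,\qquad A_t^*\preceq B_t+t^{-\nu}\preceq A_t^*. \tag{20}
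$$

Since $A_t^*-A_{t+1}^*=\kappa_t'(x^*)^2+\rho_t^2$, it follows that

$$
\big|\sigma_t-(A_t^*-A_{t+1}^*)^{1/2}\big|^2\le C\chi_t^2A_t^*\log t. \tag{21}
$$

By (2), $0\le\gamma^*\le\nu/2$. By (20), $1+\sum_{n<t}(x_n-x^*)^2\preceq t^{1-2\gamma^*}$. Then (19) gives $t^{2\gamma^*-1}\preceq t^{-2\gamma^*}$, so $\gamma^*\le1/4$. This is the tradeoff behind the $\sqrt T$ regret lower bound of Keskin and Zeevi (2014).

Next we bound $s_t$. By (4), the average of $F(x_n)$ over $t/2\le n<t$ has posterior standard deviation $O(t^{-1/2})$. Taylor's formula gives

$$
\mathrm{sd}_t(F(x)-F(x^*))\le C|x-x^*|\big((A_t^*)^{1/2}+\mathrm{sd}_tF(x^*)\big)+C(x-x^*)^2,
$$

where the posterior kernel is evaluated at the realized $x^*$. Average this over $x=x_n$. The average of $|x_n-x^*|$ tends to zero, and the average of its square is $\preceq t^{-2\gamma^*}$. Hence $\mathrm{sd}_tF(x^*)\preceq t^{-2\gamma^*}$. Taking $x=p_t$ now gives $s_t\preceq t^{-4\gamma^*}$.

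By (11), $|\Delta_t|\le C\psi_t$. Because $F''(x^*)$ is learned, $\psi_t\le C(B_t^{1/2}+s_t^{1/2})+o(|\Delta_t|)$. Also $v_t^2\le B_ts_t$. Altogether,

$$
B_t\preceq t^{-2\gamma^*},\qquad s_t\preceq t^{-4\gamma^*},\qquad |v_t|\preceq t^{-3\gamma^*},\qquad \psi_t+|\Delta_t|\preceq t^{-\gamma^*}. \tag{22}
$$

In particular $|x_t-x^*|\preceq t^{-\gamma^*}$.

Finally, suppose that $|\hat x_t-x^*|\preceq t^{-\gamma}$. Since $R'(x^*)=0$, Lemma A.1(a) gives $A_t(\hat x_t)\preceq t^{-2\gamma}$ along $t=2^n$. The Lipschitz property and monotonicity extend this bound to $A_t^*$ at all $t$. Hence $\gamma\le\gamma^*$. Q.E.D.

### The motion of the covariance

Both remaining proofs rest on an expansion of $v_t$. At a regular date put

$$
m_t=-V_{t+1}'(p_t)/r_t''(p_t),\qquad \bar\eta_t=1+|\eta_t|+|\tilde\eta_t|.
$$

The coefficient $m_t$ is $\mathcal F_t$-measurable.

**Lemma A.2.** *At a regular date,*

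$$
\begin{gathered}
|m_t|\le C(B_t+s_t^{1/2}),\qquad B_t\le C(|m_t|+\chi_t),\\
|D_t^{1/2}\kappa_t'(p_t)-v_t|\le B_t|\Delta_t|+CB_t^{1/2}\Delta_t^2.
\end{gathered} \tag{23}
$$

*If date $t+1$ is also regular, then*

$$
\begin{gathered}
v_{t+1}=v_t-D_t^{-1/2}\kappa_t'(p_t)s_t+m_t\omega_t+e_t,\\
|e_t|\le C\bar\eta_t^3\sigma_t\big(B_t\chi_t+\chi_t^2+H_tB_t^{1/2}\sigma_t\big).
\end{gathered} \tag{24}
$$

*The constants do not depend on the path.*

*Proof.* We omit the subscript $t$. The last inequality in (23) is Taylor's formula for $k^{10}(p,\cdot)$, since $|k^{12}(p,\cdot)|\le CB^{1/2}$. In particular $v=O(\chi)$.

On the diagonal, $V'=k^{11}+k^{20}$ and $V''=3k^{21}+k^{30}$. By (9) and $|\Delta|\le\chi$, both $k_{t+1}^{20}(p,p)$ and $k_{t+1}^{30}(p,p)$ are $O(\chi)$. Using (8) and Cauchy–Schwarz, we get

$$
V_{t+1}'(p)=B+O(\chi),\qquad |V_{t+1}'(p)|\le B+Cs^{1/2},\qquad |V_{t+1}''(p)|\le3HB^{1/2}+C\chi.
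$$

Since $|r_t''(p)|\asymp1$, this proves the rest of (23).

Next, $D^{1/2}\kappa(p)=s+v\Delta+O(\Delta^2)=s+O(\chi^2)$. So (9) gives

$$
V_{t+1}(p)=v-D^{-1/2}\kappa'(p)s+O(\sigma\chi^2).
$$

If $t+1$ is regular, then $|p_{t+1}-p|\le K|\omega|\le K\sigma\bar\eta$. Expand $0=r_{t+1}'(p_{t+1})$ about $p$, using $r_{t+1}''(p)=r_t''(p)+\kappa''(p)\eta$ and $\sigma\le\chi$. This gives

$$
p_{t+1}-p=-\omega/r_t''(p)+O(\sigma\chi\bar\eta^2).
$$

Now expand $v_{t+1}=V_{t+1}(p_{t+1})$ about $p$. Since $V_{t+1}'''$ is bounded, the last three displays give (24). ∎

### Proof of Proposition 4.5

Consider the paths with $\gamma^*>\lambda/2$. By Lemma 4.4 these can exist only if $\nu>1/2$, so that $\lambda=1-\nu$. Take rationals $\gamma$ and $\beta$ with

$$
\lambda/2<\gamma<1/4,\qquad 0<\beta<4\gamma-\lambda/2.
$$

We show that $3\gamma^*\ge\beta$ on almost every path with $\gamma^*>\gamma$. Letting $\gamma$ increase to $\gamma^*$, and $\beta$ to its upper bound, then gives $3\gamma^*\ge4\gamma^*-\lambda/2$. This contradicts $\gamma^*>\lambda/2$.

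Choose $\alpha\in(1/2,1)$ so close to one that

$$
\beta<\alpha^3,\qquad \beta<4\gamma-1+\alpha(1+\nu)/2,\qquad \beta<4\gamma\alpha-(1-\alpha). \tag{25}
$$

Below we choose a small $\epsilon>0$, depending on $\alpha$, and then take $t_0$ large. Let $\tau$ be the first date from $t_0$ on that is not regular or that violates one of

$$
B_t\le t^{-2\gamma},\quad s_t\le t^{-4\gamma},\quad \psi_t+|\Delta_t|\le t^{-\gamma},\quad H_t\le\epsilon,\quad s_t/D_t\ge\alpha/t. \tag{26}
$$

On the paths in question these conditions hold eventually. The first three follow from (22), and the fourth from $H_t\to0$. For the last, use (4) with $h(x^*)=1$, together with $D_t\to a(x^*)^2$. It therefore suffices to argue on $\{\tau=\infty\}$, for each large $t_0$.

Put $Y_t=(v_t^2+\rho_t^2)^{1/2}$ for $t<\tau$. Set $Y_t$, $\Delta_t$, $B_t$ and $\chi_t$ to zero for $t\ge\tau$. We have $\|\kappa_t\|_{C^3}\le Ck_t(x_t,x_t)^{1/2}$. So, for $t<\tau$, (23) and (26) give

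$$
\chi_t\le Ct^{-\gamma},\qquad |m_t|\le Ct^{-2\gamma},\qquad |D_t^{1/2}\kappa_t'(p_t)-v_t|\le Ct^{-2\gamma}|\Delta_t|. \tag{27}
$$

In particular $\sigma_t\le C(Y_t+t^{-2\gamma}|\Delta_t|)$. By (24),

$$
Y_{t+1}\le Y_t+Ct^{-2\gamma}\sigma_t\bar\eta_t^3. \tag{28}
$$

*Step 1: deliberate experimentation is small.* Fix $\delta_1\in(\delta,1)$ and put $q_t=1_{t<\tau}E_t\delta_1^{\tau-t}$. Then $\sum_tEq_t\le1/(1-\delta_1)$. We claim that, for large $t_0$,

$$
|\Delta_t|\le Y_t+q_t. \tag{29}
$$

For $t<\tau$,

$$
|x_{t+n}-x_t|\le|\Delta_t|+|\Delta_{t+n}|+K\sum_{j<n}|\omega_{t+j}|1_{t+j<\tau}+C1_{\tau\le t+n}.
$$

Insert this in (11) and (12). Since $t^{-2}\le CY_t$, we obtain

$$
|\Delta_t|\le Ct^{-\gamma}(\log t)^{3/2}\sum_{n\ge0}\delta^nE_t\big[|\Delta_{t+n}|+Y_{t+n}+1_{\tau=t+n}\big].
$$

Let $S_t=\sum_{n\ge0}\delta_1^nE_t|\Delta_{t+n}|$, which is finite. For large $t_0$, (28) gives $\sum_n\delta_1^nE_tY_{t+n}\le C(Y_t+S_t)$. Apply the last display at each date $t+j$, weight it by $\delta_1^j$, and sum. Because $\sum_{j\le n}\delta_1^j\delta^{n-j}\le C\delta_1^n$, we get $S_t\le\frac12(S_t+Y_t+q_t)$ for large $t_0$. This proves (29).

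*Step 2: a fractional moment contracts.* We claim that

$$
E_tY_{t+1}^\alpha\le\Big(1-\frac{\alpha^3}t-c_0B_t^2+C\chi_t^2\Big)Y_t^\alpha+Ct^{-4\gamma}\rho_t^\alpha+C(t^{-4\gamma}q_t)^\alpha, \tag{30}
$$

where the constants may depend on $\alpha$ and $\epsilon$. In proving this we write $C_\epsilon$ for constants that depend on $\epsilon$. We take $t<\tau$ and omit the subscript $t$.

Suppose first that $\epsilon Y<t^{-2\gamma}q$. By (29), $\sigma\le C_\epsilon t^{-2\gamma}q$. Then (28) gives $E_tY_{t+1}^\alpha\le Y^\alpha+C_\epsilon(t^{-4\gamma}q)^\alpha$. Also $(1/t+B^2)Y^\alpha\le C_\epsilon(t^{-4\gamma}q)^\alpha$, because $4\gamma<1$. So (30) holds.

Now suppose that $t^{-2\gamma}q\le\epsilon Y$. For large $t_0$, (27) and (29) give $|D^{1/2}\kappa'(p)-v|\le C\epsilon Y$. Hence $\sigma\asymp Y$ if $\epsilon$ is small. By Young's inequality,

$$
B^{1/2}Y\le Bs^{1/2}+B^{1/2}\rho\le C(B^2+s+\rho^{4/3})\le C(B^2+s).
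$$

The last step uses $\nu>1/2$ and $s\ge c_0/t$. On $\{t+1<\tau\}$, we can therefore write (24) as $v_{t+1}=v+Yu$, where

$$
u=-\frac sD\frac vY+\frac{m\omega}Y+u',\qquad |u'|\le C\bar\eta^3\big(\epsilon(s+B^2)+\chi^2/\epsilon\big).
$$

Off that event, define $u$ by the same formula with $u'=0$. In both cases

$$
Y_{t+1}^\alpha\le Y^\alpha\big(1+2(v/Y)u+u^2\big)^{\alpha/2}.
$$

Put $\vartheta=\rho^2/Y^2=1-v^2/Y^2$. For every real $u$,

$$
\big(1+2(v/Y)u+u^2\big)^{\alpha/2}\le1+\alpha\frac vYu-\frac{\alpha(1-\alpha)}2u^2+\vartheta u^2+C|u|^3.
$$

This is Taylor's formula for $|u|\le1/2$, and it is trivial otherwise.

The term $m\omega/Y$ is centered normal with variance $\asymp m^2$. By (23), $c_0B^2-C\chi^2\le m^2\le C(B^2+s)$. The quantities $s$, $B$ and $\chi$ are uniformly small when $t_0$ is large. It follows that

$$
\begin{aligned}
E_t[(v/Y)u]&\le-(1-\vartheta)s/D+C\epsilon(s+B^2)+C_\epsilon\chi^2,\\
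E_tu^2&\ge c_0B^2-\epsilon s-C_\epsilon\chi^2,\\
E_tu^2&\le C_\epsilon t^{-4\gamma},\\
E_t|u|^3&\le\epsilon(s+B^2+\chi^2).
\end{aligned}
$$

Choose $\epsilon$ so small that the terms in $\epsilon B^2$ cancel at most half of the negative term in $B^2$, and the terms in $\epsilon s$ total at most $\alpha(1-\alpha)s/D$. Then

$$
E_tY_{t+1}^\alpha\le Y^\alpha\big(1-\alpha^2s/D-c_0B^2+C_\epsilon\chi^2+C_\epsilon\vartheta t^{-4\gamma}\big).
$$

Since $s/D\ge\alpha/t$ and $\vartheta Y^\alpha\le\rho^\alpha$, this proves (30).

*Step 3: too little information remains to arrive.* We use the theorem of Robbins and Siegmund (1971). If nonnegative adapted processes satisfy $E_t\xi_{t+1}\le(1+a_t)\xi_t+b_t-c_t$, then, almost surely on the event $\sum_t(a_t+b_t)<\infty$, the sequence $\xi_t$ has a finite limit and $\sum_tc_t<\infty$.

Multiply (30) by $(t+1)^\beta$ and take $\xi_t=t^\beta Y_t^\alpha$. The first condition in (25) gives $(1+1/t)^\beta(1-\alpha^3/t)\le1$. The other two conditions, with $q_t^\alpha\le t^{1-\alpha}(q_t+1/t)$, make the additive terms summable. Hence $t^\beta Y_t^\alpha$ is bounded and $\sum_tt^\beta B_t^2Y_t^\alpha<\infty$. Since $Y_t$ is bounded and $\alpha<1$,

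$$
Y_t=O(t^{-\beta}),\qquad \sum_tt^{2\beta}B_t^2Y_t^2<\infty. \tag{31}
$$

On $\{\tau=\infty\}$, (21) gives

$$
(1-C\chi_t^2\log t)(A_t^*)^3\le(A_{t+1}^*)^3+6(A_t^*)^2\sigma_t^2. \tag{32}
$$

By (20) and (27),

$$
(A_t^*)^2\sigma_t^2\preceq(B_t^2+t^{-2\nu})Y_t^2+t^{-8\gamma}\Delta_t^2.
$$

The sum of the right side over $T\le t<T^2$ is $O(T^{-2\beta})$, by (31) and the inequalities $2\nu>1$ and $4\gamma>\beta$.

Also $\chi_t^2\log t\to0$, and its sum over the same dates is $o(\log T)$. Iterating (32) from $T$ to $T^2$ therefore gives

$$
(A_T^*)^3\preceq(A_{T^2}^*)^3+T^{-2\beta}\preceq T^{-12\gamma}+T^{-2\beta}\preceq T^{-2\beta}.
$$

Thus $3\gamma^*\ge\beta$. Q.E.D.

### Proof of Proposition 4.6

Write $\gamma=\gamma^*$ and suppose that $\gamma<\lambda/2$. Then $\nu<1$. In this proof, unmarked sums run over $T\le t<2T$, and $\preceq$ refers to $T\to\infty$. At dates that are not regular, set $v_t=m_t=\omega_t=\sigma_t=0$.

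We use two standard bounds. For any given adapted arrays, each holds almost surely for all large $T$.

First, if $\xi_{t,n}\in[0,1]$ is $\mathcal F_{t+n}$-measurable, then

$$
\sum E_t\xi_{t,n}\le2\sum\xi_{t,n}+8n\log T\qquad(1\le n\le T). \tag{33}
$$

Indeed, along each residue class modulo $n$, the exponential of the partial sums of $\frac12E_t\xi_{t,n}-\xi_{t,n}$ is a supermartingale. Markov's inequality and Borel–Cantelli give (33).

Second, if $b_{t,T}$ is $\mathcal F_t$-measurable and $|b_{t,T}|\le T$, then

$$
\Big|\sum b_{t,T}\omega_t\Big|\le\Big[\Big(\sum b_{t,T}^2\sigma_t^2\Big)^{1/2}+T^{-1}\Big]\log T. \tag{34}
$$

This is the exponential inequality for conditionally normal martingales, applied at $O(\log T)$ dyadic levels of the variance.

*Step 1: $v_t$ is nearly a martingale.* By analyticity, $f$ is uniformly within $1/T$ of an $\mathcal H$-valued polynomial of degree $O(\log T)$. So $f(X)$ lies within $1/T$ of a subspace of dimension $O(\log T)$, and

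$$
\sum_{t<2T}\log(1+\mathrm{Var}_tF(x_t))=\log\det\Lambda_{2T}=O(\log^2T).
$$

Since $s_t\le2k_t(x_t,x_t)+C\Delta_t^2$, this gives $\sum s_t\preceq1$.

By (21), $\sum\sigma_t^2\preceq T^{-2\gamma}$. By (22), (23) and $3\gamma\le(1+\nu)/2$, we have $\sigma_t\preceq t^{-3\gamma}$ and $|m_t|\preceq t^{-2\gamma}$. Almost surely $\bar\eta_t\preceq1$. Hence (24), with Cauchy–Schwarz for the term $\sigma_tB_t\chi_t$, gives

$$
\sum|v_{t+1}-v_t-m_t\omega_t|\preceq T^{-3\gamma},\qquad \sum m_t^2\sigma_t^2\preceq T^{-6\gamma}.
$$

*Step 2: a discrete Tanaka inequality.* Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(v)=1/(|v|+1/T)$. Then $|\phi'(v)|=\log(1+T|v|)$, and

$$
\phi(v+u)-\phi(v)\ge\phi'(v)u+\frac{u^2}{2(|v|+|u|+1/T)}.
$$

Apply this with $v=v_t$ and $u=m_t\omega_t$, and sum. Use step 1, (34), and $\phi(v_{2T})\preceq T^{-3\gamma}$. Since $|m_t\omega_t|+1/T\preceq\sigma_t$, we obtain

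$$
\sum\frac{m_t^2\omega_t^2}{|v_t|+\sigma_t}\preceq T^{-3\gamma}.
$$

Let $b=\min_{T\le t<2T}B_t$. By (23), $b^2\le C(m_t^2+\chi_t^2)$. Also $\sum\chi_t^2\omega_t^2/\sigma_t\preceq T^{-3\gamma}$. Therefore

$$
\sum\frac{\omega_t^2}{|v_t|+\sigma_t}\preceq b^{-2}T^{-3\gamma}. \tag{35}
$$

*Step 3: the size of the denominators.* Put $S=\sum\sigma_t$. By (2), $S\ge c_0T^{(1-\nu)/2}$. Applying (33) to $\min\{|\omega_t|,1\}$ then gives $S\le C\sum|\omega_t|$.

By (9) and the definition of $\kappa$, we have $V_{t+1}(x_t)=O(\sigma_t+\chi_t^2)$ and $V_{t+1}(x_{t+1})=O(\sigma_{t+1}+\chi_{t+1}^2)$. Expand their difference about $p_t$. Using $V_{t+1}'(p_t)=B_t+O(\chi_t)$ and $|x_{t+1}-p_t|\preceq\chi_t+\chi_{t+1}$, we get

$$
B_t|x_{t+1}-x_t|\preceq\sigma_t+\sigma_{t+1}+\chi_t^2+\chi_{t+1}^2.
$$

Hence $\sum|x_{t+1}-x_t|\preceq S/b$.

Next apply (11) and (12). Discard the negligible terms with $n>C\log T$, and use (33) on the others. This gives

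$$
\sum|\Delta_t|\preceq T^{-\gamma}\Big(1+\sum|x_{t+1}-x_t|\Big)\preceq T^{-\gamma}S/b.
$$

By (22) and (23), $|v_t|\preceq\sigma_t+t^{-2\gamma}|\Delta_t|$. So

$$
\sum(|v_t|+\sigma_t)\preceq S\big(1+T^{-3\gamma}/b\big). \tag{36}
$$

*Step 4: conclusion.* By Cauchy–Schwarz, $(\sum|\omega_t|)^2$ is at most the product of the left sides of (35) and (36). Dividing by $S$ gives

$$
T^{(1-\nu)/2}\preceq b^{-2}T^{-3\gamma}+b^{-3}T^{-6\gamma}.
$$

Since $(1-\nu)/2>\gamma$, there is an $\epsilon>0$ such that $b\le T^{-2\gamma-\epsilon}$ for all large $T$. By (20) and monotonicity, $A_{2T}^*\preceq b+T^{-\nu}$. As $\nu>2\gamma$, this contradicts the definition (7) of $\gamma^*$. Q.E.D.
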